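# THE PROBABILITY THAT RANDOMIZED ROUNDING SATISFIES A PACKING OR COVERING PROGRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Round the $m$ variables of a packing or covering integer program independently, and let $e^{-L}$ be the probability that all $n$ constraints hold. Srinivasan bounded this probability from below by the FKG product and asked how much larger it can be. We determine $L$ for every such program and all rounding probabilities, up to a polylogarithmic factor and an additive error $\eta\in(0,1]$. If $W$ is the expected optimum of the same constraints under suitable independent random costs, then $W\le L\le O(\log^4(2nm/\eta))\,W+\eta$. For the constraints of set cover and of independent sets in hypergraphs, the linear relaxation suffices and the factor is $O(\ell\log\ell)$, where $\ell=\ln(16n/\eta)$. For these constraints we obtain a randomized polynomial-time $O(\log n\log\log n)$-approximation of $L$, and show that the ratio $(1-\epsilon)\ln n$ is NP-hard for every fixed $\epsilon>0$.

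**Key words.** approximate counting, correlation inequalities, covering integer programs, large deviations, packing integer programs, randomized rounding

**AMS subject classifications.** 60C05, 60F10, 68W20, 68W25, 90C10

## 1. Introduction.

An analysis of randomized rounding [20] must estimate the probability that many overlapping constraints hold together. Srinivasan [21] observed that packing constraints are positively correlated, as are covering constraints, so this probability is at least the product of the individual ones. He left open the problem of bounding the ratio of the two quantities. We give a formula for the true exponent, accurate to a polylogarithmic factor and a small additive error. It needs no assumption on the degrees, the overlaps or the width of the program.

### 1.1. Previous work.

DEFINITION 1.1. *A* covering system *consists of a non-negative $n\times m$ matrix $A$ and a vector $b$ such that $\mathcal F=\{z\in\{0,1\}^m: Az\ge b\}$ is nonempty. It is a* hitting system *if $A$ is a 0-1 matrix and $b$ is the all-ones vector. Given $p\in(0,1)^m$, let $\pi$ be the product measure with $\pi(z_j=1)=p_j$, and put*
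$$L=-\ln\pi(\mathcal F).$$

Replacing $z$ by $\mathbf 1-z$ and $p$ by $\mathbf 1-p$ turns a packing system $Az\le b$ into a covering system. In particular, independent sets in a hypergraph correspond to a hitting system. When a fractional solution has coordinates above one, its integer parts can be moved into $b$. So Definition 1.1 includes the feasibility events of [21]. If every $p_j$ is $1/2$, then $L=\ln(2^m/|\mathcal F|)$.

Let $\mathcal F_i$ be the event that row $i$ is satisfied. The FKG inequality gives
$$L\le L_0:=-\sum_i\ln\pi(\mathcal F_i).\tag{1.1}$$
Section 6 of [21] asks for lower bounds on the ratio $e^{L_0-L}$. It can be very large. For the rows $z_0+z_i\ge1$, $1\le i\le n$, with all probabilities $1/2$, we have $L\le\ln2$ and $L_0=n\ln(4/3)$.

Precise estimates of $L$ are known under further hypotheses. Janson's inequality [14] matches (1.1) when overlaps are sparse. Kozma and Samotij [17] justify a mean-field formula for uniform hypergraphs that satisfy degree conditions. There are approximate counting algorithms for a fixed number of rows [7], and under local lemma conditions; see Jain, Mizgerd and Pham [13]. We know of no earlier polynomial-time estimate of $L$ with a polylogarithmic ratio on all instances, even for hitting systems.

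The closest work is that of Barvinok and Samorodnitsky [1]. They estimate the logarithm of the size of a set family by the expected optimum under logistic random weights. Hazan and Jaakkola [11] bound partition functions in a similar way. Our inequality $W\le L$ is a version of their bound, and is related to Talagrand's concentration inequalities [22]. Our contribution is the reverse inequality. The converse in [1] approximates $\ln|\mathcal F|$, whereas we need an error relative to the deficiency $L$, which may stay bounded as $m$ grows.

Finally, if the $p_j$ are equal and tend to zero, $L/\ln(1/p_j)$ tends to the size of a smallest feasible set. Approximating $L$ therefore generalizes the set cover problem, and its extension to covering programs [4, 5, 16].

### 1.2. Proposed method.

We charge a random price for repairing a rounded solution. Define
$$q_j(h)=\frac{p_je^h}{1-p_j+p_je^h},\qquad h\in\mathbb R .$$
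Let $\xi_1,\dots,\xi_m$ be independent, with $\Pr(\xi_j\le h)=q_j(h)$, and put $w_j=\max\{\xi_j,0\}$. The set $R=\{j:w_j=0\}$ has law $\pi$. We regard it as the outcome of the rounding, and $w_j$ as the price of adding $j$ to it.

DEFINITION 1.2. *Let $\mathrm{OPT}(w)=\min\{w\cdot z:z\in\mathcal F\}$ and $W=\mathbf E[\mathrm{OPT}(w)]$. For a hitting system, let $\mathrm{LP}(w)=\min\{w\cdot x:x\ge0,\ Ax\ge\mathbf 1\}$ and $W^*=\mathbf E[\mathrm{LP}(w)]$.*

We must show that if repairs are cheap on average, then with reasonable probability no repair is needed.

For hitting systems, LP duality shows that a repair can be chosen to have few elements. We hide these elements in a small amount of fresh randomness.

For general systems, a cheap repair may have very many elements. We split the variables into logarithmically many blocks. Each block is tilted so that it satisfies every row with probability one half. The FKG inequality then combines the blocks.

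### 1.3. Bounds achieved.

Let $0<\eta\le1$. For every packing or covering system (Theorem 5.5),
$$W\le L\le O(\log^4(2nm/\eta))\,W+\eta.\tag{1.2}$$
For every hitting system (Theorem 3.4), with $\ell=\ln(16n/\eta)$,
$$W^*\le L\le O(\ell\log\ell)\,W^*+\eta.\tag{1.3}$$
If each row of a hitting system has at most $r$ ones, then also $L\le O(r\log2r)\,W^*$. These last two factors are optimal apart from $\log\ell$ and $\log2r$.

If $\alpha$ is the factor in (1.2), the logarithm of the ratio in Srinivasan's question lies between $L_0-\alpha W-\eta$ and $L_0-W$. So either it is $(1-o(1))L_0$, or the FKG exponent is already correct up to a polylogarithmic factor and an additive $O(\eta)$.

The bounds are algorithmic. For hitting systems, $L$ has a randomized polynomial-time $O(\log n\log\log n)$-approximation, while the ratio $(1-\epsilon)\ln n$ is NP-hard. For general systems we obtain the ratio $O(\log^5(2nm/\eta))$ with additive error $\eta$.

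For hitting systems we also give a rounding procedure, in the real-number model, that profits from whatever correlation is present. The method of [21] avoids a bad event for the objective when its probability is below the FKG product. Ours avoids any event whose probability is below a constant times $\pi(\mathcal F)^{O(\log n\log\log n)}$.

Section 2 collects the tools. Section 3 treats hitting systems, and §4 shows the limits of those results. Section 5 treats general systems and can be read without §3.

## 2. Preliminaries.

We identify sets with their indicator vectors and write $v_j=p_j(1-p_j)$. We have $q_j'=q_j(1-q_j)$, and for $h\ge0$,
$$q_j(h)\le p_je^h,\qquad v_je^{-h}\le q_j'(h)\le v_je^h.\tag{2.1}$$

Write $D(\mu\|\pi)$ for relative entropy. It does not increase when the same map is applied to both laws. If $\mu$ is supported on $\mathcal F$, then $D(\mu\|\pi)\ge L$. For any event $\mathcal B$,
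$$\mu(\mathcal B)\ln(1/\pi(\mathcal B))\le D(\mu\|\pi)+\ln2.\tag{2.2}$$

We use four published results.

* *FKG* [9, 10]. Under a product measure, the probability of an intersection of increasing events is at least the product of their probabilities.
* *Set cover* [5, 12]. Suppose a hitting system has at most $r$ ones per row and at most $\Delta$ per column. For non-negative costs, one can find in polynomial time a solution costing at most $\min\{r,1+\ln\Delta\}$ times the LP optimum.
* *Covering programs* [16]. For a covering system and non-negative costs, $\min\{w\cdot z:z\in\mathcal F\}$ has a polynomial-time $O(\log2n)$-approximation.
* *Esseen's inequality* [8]. Let $Y_j$ be independent, let $Y_j'$ be independent copies, and let $\tau>0$. Then $\sum_jY_j$ lies in any given interval of length $\tau$ with probability at most $C_0\big(\sum_j\mathbf E\min\{1,(Y_j-Y'_j)^2/\tau^2\}\big)^{-1/2}$, for an absolute constant $C_0$.

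LEMMA 2.1. *Every covering system has $W\le L$. Every hitting system has $W^*\le W$.*

*Proof.* The second claim is clear. For the first, we show that every non-decreasing $f:\{0,1\}^m\to[0,1]$ satisfies
$$\mathbf E\min_z\,(w\cdot z-\ln f(z))\le-\ln\mathbf E_\pi f .$$
For $m=1$ this is an equality, because for $d\in[0,\infty]$,
$$\mathbf E\min\{w_1,d\}=\int_0^d(1-q_1(h))\,dh=-\ln(p_1+(1-p_1)e^{-d}).$$
For larger $m$, move the expectation over $w_m$ inside the minimum over $z_1,\dots,z_{m-1}$. This can only increase the left side. By the case $m=1$, it replaces $f$ by its average over $z_m$, and induction applies. Finally take $f=1_{\mathcal F}$. □

## 3. Estimating the Exponent for Hitting Systems.

Let $V_i$ be the support of row $i$, and fix a number
$$t\ge\max\Big\{1,\ \max_i\sum_{j\in V_i}p_j\Big\}.$$
Let $x(w)\in[0,1]^m$ be an optimal LP solution, chosen by a fixed rule.

Our first lemma bounds the number of cheap variables that the LP uses. It fixes all costs but one, as is done in smoothed analysis [2].

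LEMMA 3.1. *The set $X_0=\{j:x_j(w)>0,\ 0<w_j\le1\}$ satisfies $\mathbf E|X_0|\le et\,W^*$.*

*Proof.* Let $y(w)$ be an optimal dual solution, and let $\lambda_j=\sum_{i:j\in V_i}y_i\le w_j$ be the load of $j$.

Fix $j$ and all costs except $w_j$. Let $f(s)$ be the LP value when $w_j=s$. This function is concave and non-decreasing. Let $h\in[0,\infty]$ be the supremum of those $s$ for which some optimal solution has $x_j>0$, with $h=0$ if there are none.

We claim that $\lambda_j\ge\min\{w_j,h\}$. Suppose not. The vector $y$ remains dual feasible when $w_j$ is lowered to $\lambda_j$, so $f(\lambda_j)=f(w_j)$. By concavity, $f$ is constant on $[\lambda_j,\infty)$. But at some $s>\lambda_j$ an optimal solution has $x_j>0$, which gives $f(\lambda_j)<f(s)$. This contradiction proves the claim.

If $j\in X_0$, then $0<w_j\le\min\{1,h\}$. By (2.1), and conditionally on the other costs,
$$\Pr(j\in X_0)\le\int_0^{\min\{1,h\}}q_j(1-q_j)\le ep_j\int_0^h(1-q_j)=ep_j\,\mathbf E\min\{w_j,h\}\le ep_j\,\mathbf E\lambda_j .$$
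Now sum over $j$, and use $\sum_jp_j\lambda_j=\sum_iy_i\sum_{j\in V_i}p_j\le t\,\mathrm{LP}(w)$. □

For $a\ge0$, put $w_j^a=\max\{\xi_j+a,0\}$ and $W^*(a)=\mathbf E[\mathrm{LP}(w^a)]$. These are the costs belonging to the probabilities $q_j(-a)\le p_j$. Hence Lemma 3.1 applies to them with the same $t$.

LEMMA 3.2. $W^*(1/t)\le e^{e+1}W^*$.

*Proof.* Let $x=x(w^a)$. Separating the costs at most 1 from the others, Lemma 3.1 gives
$$\mathbf E\sum_{j:w^a_j>0}x_j\le(et+1)W^*(a).$$
Use $x$ as a solution for the costs $w^{a+\delta}$. Each positive cost grows by $\delta$. A zero cost grows by at most $\delta$, and only if $-\delta<\xi_j+a\le0$, which has probability at most $\delta$. Thus
$$W^*(a+\delta)\le(1+(et+1)\delta)\,W^*(a)+m\delta^2 .$$
Apply this $k$ times with $\delta=1/(kt)$, and let $k\to\infty$. □

The next lemma hides a repair in the probability released by lowering $p_j$ to $q_j(-\theta)$.

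LEMMA 3.3. *Let $0<\theta\le1$, and write $w=w^\theta$ and $R=\{j:w_j=0\}$. Suppose $X=X(w)$ is disjoint from $R$, and $R\cup X\in\mathcal F$ always. Then there is a random $Z\in\mathcal F$ that contains a set with law $\pi$, and whose own law $\mu$ satisfies*
$$D(\mu\|\pi)\le\mathbf E\sum_{j\in X}\big(2w_j+\theta+\ln(1/\theta)\big).$$

*Proof.* Given $w$, put each $j\notin R$ in a set $Y$ independently, with probability $\kappa(w_j)=\theta e^{-\theta-2w_j}$.

Write $p_j^-=q_j(-\theta)$ and $v_j^-=p_j^-(1-p_j^-)$. By (2.1), applied with $p_j^-$ in place of $p_j$,
$$\Pr(j\in Y)\le\int_0^\infty\kappa(h)v_j^-e^h\,dh=\theta e^{-\theta}v_j^-\le p_j-p_j^- .$$
So $R\cup Y$ has a product law with marginals at most $p$. Choose an independent product set $Y'$ such that $R\cup Y\cup Y'$ has law $\pi$. Let $Z=R\cup X\cup Y\cup Y'$.

Given $w$, the law of $Y\cup X$ is the law of $Y$ conditioned on containing $X$. Hence the relative entropy of $(w,Y\cup X,Y')$ with respect to $(w,Y,Y')$ is $\mathbf E\sum_{j\in X}\ln(1/\kappa(w_j))$. The same map sends the first triple to $Z$ and the second to a sample of $\pi$. □

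THEOREM 3.4. *Consider a hitting system with at most $r$ ones per row and $\Delta$ per column, and put $\rho=\min\{r,1+\ln\Delta\}$.*

*(a) $W^*\le L\le e^{e+1}(3+\ln t)(et+\rho)\,W^*$. In particular, $L\le O(r\log2r)\,W^*$.*

*(b) If $0<\eta\le1$ and $\ell=\ln(16n/\eta)$, then $L\le O(\ell\log\ell)\,W^*+\eta$.*

*Proof.* (a) The lower bound is Lemma 2.1. Take $\theta=1/t$ and $w=w^\theta$, and define $R$ and $X_0$ for these costs.

If $R\cup X_0$ misses a row, all the $x(w)$-mass of that row lies on variables with $w_j>1$. So we can cover all such rows by a set $X_1\subseteq\{j:w_j>1\}$ with $w(X_1)\le\rho\,\mathrm{LP}(w)$.

Apply Lemma 3.3 to $X=X_0\cup X_1$. An element of $X_0$ contributes at most $3+\ln t$. An element $j$ of $X_1$ contributes at most $(3+\ln t)w_j$. By Lemma 3.1,
$$L\le D(\mu\|\pi)\le(3+\ln t)(et+\rho)\,W^*(1/t).\tag{3.1}$$
Lemma 3.2 completes the bound. For the last assertion take $t=r$.

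(b) Call a row *light* if $\sum_{j\in V_i}p_j\le\ell$. Every other row fails with probability at most $e^{-\ell}=\eta/(16n)$. By FKG, deleting those rows decreases $L$ by at most $\eta$. It does not increase $W^*$. Apply (a) to the light rows, with $t=\ell$ and $\rho\le\ell$. □

In the two corollaries we take $n\ge3$.

COROLLARY 3.5. *Given a hitting system and rational $p$, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a number $\hat L$ with*
$$\hat L\le L\le O(\min\{\log n\log\log n,\ r\log2r\})\,\hat L .$$

*Proof.* The complement of $\mathcal F$ is a DNF event. So $f=1-\pi(\mathcal F)$ can be estimated within a factor $1\pm0.1$ in randomized polynomial time [15]. If the estimate is at most $1/2$, then $f\le L\le9f/4$, and we are done.

Otherwise $L>1/2$. Theorem 3.4 with $\eta=1/4$ then gives $W^*\le L\le\alpha W^*$, with $\alpha$ of the stated order. It suffices to estimate $W^*$ with additive error $1/(8\alpha)$.

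We have $\mathrm{LP}(w)\le\sum_jw_j$, where $\mathbf Ew_j=\ln(1/p_j)$ and $w_j$ has bounded variance. Thus the second moment of $\mathrm{LP}(w)$ is polynomial in the input size, and polynomially many samples suffice. Finite precision is harmless, since $\mathrm{LP}$ is 1-Lipschitz in the $\ell_1$ norm. □

COROLLARY 3.6. *There is $\alpha=O(\log n\log\log n)$ with the following property. For any hitting system, a polynomial-time procedure in the real-number model outputs a random $Z$ such that*
$$\Pr(Z\in\mathcal F\setminus\mathcal B)\ge 2/3\quad\text{for every event }\mathcal B\text{ with }\ \pi(\mathcal B)\le e^{-4}\pi(\mathcal F)^{\alpha}.$$
*The procedure is not given $\mathcal B$ or $\pi(\mathcal F)$.*

*Proof.* Run the construction of Theorem 3.4(a) on the light rows, with $\eta=1$. It solves one LP and rounds it. By (3.1) and Lemmas 3.2 and 2.1, we can choose $\alpha$ so that $D(\mu\|\pi)\le\alpha L/4$. Then (2.2) gives $\mu(\mathcal B)\le1/4$. Since $Z$ contains a sample of $\pi$, it misses one of the remaining rows with probability at most $1/16$. □

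## 4. The Limits of the Estimate.

We first show that a logarithmic factor is needed in the formula. Take $n=2^r$ rows with disjoint supports of size $r$, and let every $p_j=1/2$. Then $L=-n\ln(1-2^{-r})\ge1$. Since $1+e^h\ge2e^{h/2}$,
$$W^*=W=n\int_0^\infty(1+e^h)^{-r}\,dh\le 2/r .$$
So the factor in Theorem 3.4(a) must be $\Omega(r)$. The factors in (1.2) and (1.3) must be $\Omega(\log n)$, already for $\eta=1/2$.

No other efficiently computable formula does much better.

THEOREM 4.1. *For every fixed $\epsilon\in(0,1)$, it is NP-hard to approximate $L$ for hitting systems within a factor $(1-\epsilon)\ln n$.*

*Proof.* Let $k$ be the size of a smallest feasible set. It is NP-hard to approximate the value $k$ within $(1-\epsilon/2)\ln n$ [6].

Put $a=\lceil2/\epsilon\rceil$ and $p_j=m^{-a}$ for all $j$. Then
$$m^{-ak}\le\pi(\mathcal F)\le\binom mk m^{-ak},$$
so $(a-1)k\ln m\le L\le ak\ln m$. A $(1-\epsilon)\ln n$ approximation of $L$ therefore approximates $k$ within
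$$\frac a{a-1}(1-\epsilon)\ln n\le(1-\epsilon/2)\ln n.\qquad\square$$

## 5. Estimating the Exponent for General Programs.

The quantities $L$ and $W$ depend on $A$ and $b$ only through $\mathcal F$. We may therefore assume that all entries are integers in $[0,2^\beta]$, for an integer $\beta=O(m\log2m)$. To see this, fix a nontrivial row and consider the system in unknowns $a\ge0$, $b\ge0$ that requires $a\cdot z\ge b$ at the points satisfying the row, and $a\cdot z\le b-1$ at the others. It is feasible. By Cramer's rule, a vertex scales to an integer solution with entries at most $(m+1)!$.

Put $N=\lceil C\ln(2nm/\eta)\rceil$, for a sufficiently large absolute constant $C$, and put $K=2^{14}$.

The first lemma replaces a probabilistic requirement on one row by a linear one. The truncation in it is that of the knapsack-cover inequalities [3]. Choosing the truncation level as a quantile also bounds the variance.

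LEMMA 5.1. *There is an absolute constant $V$ with the following property. Let $z$ have independent 0-1 coordinates with means $\rho_j\in[0,1]$. Suppose a row $a\cdot z\ge b$ fails with probability more than $\varepsilon$, where $1/16\le\varepsilon\le1/2$. Then for some $\tau\in\{1,2,4,\dots,2^\beta\}$, the vector $\tilde a_j=\min\{1,a_j/\tau\}$ satisfies:*

*(i) $\sum_j\rho_j(1-\rho_j)\tilde a_j^2\le V$.*

*(ii) If $z^*\ge z$ is a random 0-1 vector that fails the row with probability at most $\varepsilon/4$, then $\mathbf E[\tilde a\cdot(z^*-z)]\ge\varepsilon/8$.*

*(iii) If $\rho'\ge\rho$ and $\tilde a\cdot(\rho'-\rho)\ge8/\varepsilon$, then the product measure with means $\rho'$ fails the row with probability at most $\varepsilon$.*

*Proof.* Let $S=b-a\cdot z$. Let $\tau_0$ be the largest number with $\Pr(S\ge\tau_0)\ge\varepsilon/2$. Then $1\le\tau_0\le2^\beta$ and $\Pr(S>\tau_0)<\varepsilon/2$. Let $\tau$ be the power of two in $[\tau_0,2\tau_0)$.

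(i) We have $\Pr(1\le S\le\tau_0)>\varepsilon/2$. Apply Esseen's inequality to the variables $a_jz_j$. The sum in that inequality equals $2\sum_j\rho_j(1-\rho_j)\tilde a_j^2$.

(ii) With probability at least $\varepsilon/4$, we have $S\ge\tau_0$ and $z^*$ satisfies the row. On this event $a\cdot(z^*-z)\ge\tau_0$, and hence $\tilde a\cdot(z^*-z)\ge1/2$.

(iii) Couple $z'\ge z$ independently in each coordinate, where $z'$ has means $\rho'$. The variable $Y=\tilde a\cdot(z'-z)$ is a sum of independent terms in $[0,1]$, and has mean at least $8/\varepsilon$. Chebyshev's inequality gives $\Pr(Y<1)\le4/\mathbf EY\le\varepsilon/2$. If $Y\ge1$ and $S\le\tau_0$, then $z'$ satisfies the row. □

Given a *block* $B\subseteq[m]$ and values $y\in\{0,1\}^{[m]\setminus B}$, a *plan* is a pair $(X,g)$. Here $X\subseteq[m]$, and $g$ is supported on $B\setminus X$, with $0\le g_j\le1-p_j$. The plan produces a random vector as follows:

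* coordinates in $X$ are set to 1;
* the other coordinates outside $B$ equal $y_j$;
* coordinates in $B\setminus X$ are independent, with means $p_j+g_j$.

The plan is *$\varepsilon$-good* for $y$ if each row, taken separately, fails with probability at most $\varepsilon$. We measure plans by
$$c(X)=\sum_{j\in X}c_j,\quad\text{where }c_j=N+\ln(1/p_j),\qquad\text{and}\qquad\chi(g)=\sum_jg_j^2/v_j .$$
Below, a random pair $(B,y)$ is obtained by putting each $j$ in $B$ independently with probability $1/N$, and drawing $y$ from $\pi$.

LEMMA 5.2. *One can assign to every $(B,y)$ a $1/8$-good plan $(X,g)$ so that*
$$\mathbf E[c(X)+N\chi(g)]=O(N^3W+Nme^{-N}).$$

*Proof.* We couple the block with the costs so that all very cheap repairs lie in it. Let $h_0=\ln(1+1/N)\ge1/(2N)$. Independently for each $j$:

* if $w_j=0$, put $j$ in $B$ with probability $1/N$;
* if $0<w_j\le h_0$, put $j$ in $B$;
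* if $w_j>h_0$, put $j$ in $B$ with the probability that makes $\Pr(j\in B\mid w_j>0)=1/N$.

This is possible because $\Pr(w_j\le h_0\mid w_j>0)\le e^{h_0}-1=1/N$. Now $B$ is independent of $R=\{j:w_j=0\}$. Taking $y$ to be the restriction of $R$ to the complement of $B$, we obtain the required law of $(B,y)$.

Let $X^*$ be disjoint from $R$, with $R\cup X^*\in\mathcal F$ and $w(X^*)=\mathrm{OPT}(w)$. Define
$$\delta_j=\Pr(j\in X^*\mid B,y),\qquad\omega_j=\mathbf E[w_j1_{j\in X^*}\mid B,y].$$
Then $\mathbf E\sum_j\omega_j=W$. Split $\delta_j=u_j+x_j$ as follows. If $j\in B$ and $p_j\ge1/2$, put $x_j=0$. Otherwise put $x_j=\Pr(j\in X^*,\ w_j>h_0\mid B,y)$. The vector $u$ is supported on $B$.

*The size of $u$.* Let $j\in B$. Given $(B,y)$, the density of $w_j$ on $(0,h_0]$ is at most $2Nv_j$, by (2.1). An event of probability $u'$ on which $0<w_j\le h_0$ thus contributes at least $u'^2/(4Nv_j)$ to the mean of $w_j$. So the part $u'$ of $u_j$ that comes from this range satisfies $u'^2/v_j\le4N\omega_j$.

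The remaining part $u''$ is zero unless $p_j\ge1/2$. It is at most $1-p_j$ and at most $2N\omega_j$. Hence $u''^2/v_j\le4N\omega_j$ as well. Altogether,
$$\mathbf E\chi(u)\le16NW.\tag{5.1}$$

*The size of $x$.* If $w_j>h_0$, then
$$c_j\le5N^2w_j+\big(\ln(1/p_j)-N-w_j\big)_+ .$$
The last term has mean at most $e^{-N}$, because $q_j(h)\le p_je^h$. So
$$\mathbf E\sum_jc_jx_j\le5N^2W+me^{-N}.\tag{5.2}$$

*A product measure.* Fix $(B,y)$. Let $\rho_j=p_j$ on $B$ and $\rho_j=y_j$ elsewhere. Put
$$\rho'_j=\min\{1,\rho_j+K\delta_j\},\qquad G=\{j:\rho_j'=1\}.$$
We claim that each row fails with probability at most $1/16$ under the product measure with means $\rho'$.

Given $(B,y)$, the vector $z=R\cup G$ has a product law with means at most $\rho'$. If the row fails under $z$ with probability at most $1/16$, the claim follows. Otherwise apply Lemma 5.1 with $\varepsilon=1/16$. Part (ii), with $z^*=z\cup X^*$, gives $\sum_{j\notin G}\tilde a_j\delta_j\ge1/128$. Multiplying by $K$ gives the hypothesis of (iii), which proves the claim.

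*The plan.* If $u_j\ge x_j$, set $g_j=\min\{1-p_j,2Ku_j\}$ and $x_j'=0$. Otherwise set $g_j=0$ and $x'_j=\min\{1,4Kx_j\}$; in this case $\rho_j\le1/2$. Form $X'$ by including each $j$ independently with probability $x_j'$.

Tilting the block by $g$ and then setting the coordinates in $X'$ to 1 gives a product measure with means at least $\rho'$. By Markov's inequality, a given row has conditional failure probability above $1/8$ with probability at most $1/2$ over $X'$.

Let $X$ be the union of $N$ independent copies of $X'$, and set $g$ to zero on $X$. By monotonicity, $(X,g)$ is $1/8$-good with probability at least $1-n2^{-N}\ge1/2$. So some good outcome has $c(X)\le8KN\sum_jc_jx_j$. Also $\chi(g)\le4K^2\chi(u)$. The lemma follows from (5.1) and (5.2). □

The tilt $g$ depends on $y$ in an arbitrary way. We next replace it by a tilt with a short description, using the perceptron argument [18]. Our alphabet consists of the indices $j\in[m]$ and the pairs $(i,\tau)$, where $i$ is a row and $\tau\in\{1,2,4,\dots,2^\beta\}$. It has $\sigma=m+n(\beta+1)$ letters.

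LEMMA 5.3. *If $(X,g)$ is $1/8$-good for $y$, there is a $1/2$-good plan $(X,g')$ with $\chi(g')=O(\chi(g))$. This plan can be recovered from $B$ and a word of length $|X|+O(\chi(g))$, by a fixed rule that does not use $y$.*

*Proof.* We maintain a non-negative vector $u$ on $B\setminus X$, initially zero. Put
$$g'_j=\min\{1-p_j,Ku_j\},\qquad G=\{j\in B\setminus X:p_j+Ku_j\ge1\}.$$
Stop if $(X,g')$ is $1/2$-good.

Otherwise some row $i$ fails with probability more than $1/2$. It also does so under the plan $(X\cup G,0)$. Apply Lemma 5.1 to the latter plan, with $\varepsilon=1/2$. Let $d$ be the restriction of $\tilde a$ to $B\setminus(X\cup G)$. Then
$$\sum_jv_jd_j^2\le V,\qquad d\cdot g\ge1/16,\qquad d\cdot u<16/K\le1/32 .$$
The first bound is (i). The second is (ii), applied to the output of $(X,g)$ with the coordinates in $G$ raised to 1. The third is the contrapositive of (iii).

Record $(i,\tau)$, and increase each $u_j$ by $\gamma v_jd_j$, where $\gamma=1/(32V)$. The quantity $\chi(u-g)$ changes by
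$$2\gamma\,d\cdot(u-g)+\gamma^2\sum_jv_jd_j^2\le-\gamma/32 .$$
So the process stops after at most $32\chi(g)/\gamma$ steps. At the end $\chi(u-g)\le\chi(g)$, whence $\chi(u)\le4\chi(g)$ and $\chi(g')\le4K^2\chi(g)$.

The word lists $X$ and then the recorded pairs. Each update is determined by $B$, $X$, the current $u$ and the recorded pair. □

It remains to pass from separate rows to all rows at once. Among $N$ independent blocks, some block is very likely to contribute at least its median to a given row. Peres [19] used a related splitting into blocks to study the noise stability of halfspaces.

LEMMA 5.4. *Suppose each $(B,y)$ is assigned a $1/2$-good plan $(X,g)$, and a word $M$ that determines the plan given $B$. Put*
$$\Gamma=2N|M|+\sum_{j\in X}\ln(1/p_j)+\chi(g).$$
*Then $L\le N\,\mathbf E\Gamma+4N\sigma e^{-N}+4n2^{-N}$.*

*Proof.* Assign the variables independently and uniformly to blocks $B_1,\dots,B_N$. Each block has the law of $B$. Fix a partition for which
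$$\sum_k\mathbf E_y\Gamma(B_k,y)\le N\,\mathbf E\Gamma .$$

Let $P_k$ be the distribution of the word assigned to $(B_k,y)$. Summing over all words gives $\sum_Me^{-N|M|}=(1-\sigma e^{-N})^{-1}$, and $\sigma e^{-N}\le1/2$. So the entropy of $P_k$ is at most $N\,\mathbf E|M|+2\sigma e^{-N}$. Consequently some word, with probability $P_k^*>0$ and plan $(X_k,g^{(k)})$, satisfies
$$2\ln(1/P_k^*)+\sum_{j\in X_k}\ln(1/p_j)+\chi(g^{(k)})\le\mathbf E_y\Gamma(B_k,y)+4\sigma e^{-N}.\tag{5.3}$$
Fix these plans. Put $X=\bigcup_kX_k$ and $g=\sum_kg^{(k)}$. Let $z$ be drawn from the product measure $\pi'$ with means $p+g$.

Let $E_k$ be the event that the $k$th plan is $1/2$-good for the values of $z$ outside $B_k$. This event is increasing. It contains every $y$ that was assigned the chosen word. Hence $\pi'(E_k)\ge\pi(E_k)\ge P_k^*$.

Let $T_{ik}$ be the contribution of the block $B_k$ to row $i$ in the vector $z\cup X_k$. Let $\mu_{ik}$ be the largest number with $\pi'(T_{ik}\ge\mu_{ik})\ge1/2$. Let $H_i$ be the event that $T_{ik}\ge\mu_{ik}$ for some $k$. This event is also increasing. The blocks are independent, so $\pi'(H_i)\ge1-2^{-N}$.

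On $E_k$, the coordinates of $z\cup X_k$ outside $B_k$ contribute at least $b_i-\mu_{ik}$ to every row $i$. Thus if all the $E_k$ and $H_i$ hold, $z$ lies in
$$\mathcal F'=\{z:z\cup X\in\mathcal F\}.$$
By FKG,
$$\pi'(\mathcal F')\ge(1-2^{-N})^n\prod_kP_k^* .$$
The Cauchy–Schwarz inequality gives
$$\pi'(\mathcal F')^2\le\pi(\mathcal F')\prod_j(1+g_j^2/v_j)\le\pi(\mathcal F')\,e^{\chi(g)}.$$
Since $\mathcal F'$ does not depend on the coordinates in $X$, we also have $\pi(\mathcal F)\ge\pi(\mathcal F')\prod_{j\in X}p_j$. Take logarithms and sum (5.3) over $k$. □

THEOREM 5.5. *For every packing or covering system, every $p\in(0,1)^m$ and every $\eta\in(0,1]$,*
$$W\le L\le O(\log^4(2nm/\eta))\,W+\eta .$$
*For rational data, a randomized algorithm running in time polynomial in the input size and $1/\eta$ finds, with probability at least $2/3$, a number $\hat L$ with*
$$\hat L\le L\le O(\log^5(2nm/\eta))\,\hat L+\eta .$$

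*Proof.* The lower bound is Lemma 2.1. Lemmas 5.2 and 5.3 supply plans and words with $\mathbf E\Gamma=O(N^3W+Nme^{-N})$. Lemma 5.4 then gives
$$L=O\big(N^4W+N^2me^{-N}+N\sigma e^{-N}+n2^{-N}\big).$$
For $C$ large enough, the last three terms together contribute at most $\eta$.

For the algorithm, sample $w$ and run the approximation algorithm of [16] on the original system. Its value lies between $\mathrm{OPT}(w)$ and $O(\log2n)\,\mathrm{OPT}(w)$, and is at most $\sum_jw_j$. As in Corollary 3.5, its mean can be estimated to any inverse-polynomial additive accuracy. Subtract the error bound, divide by the approximation ratio, and apply the first assertion with $\eta/2$. □

## 6. Concluding Remarks.

Up to a polylogarithmic factor and a small additive error, the exponent of the probability that a rounded solution is feasible equals the expected price of repairing it. Any procedure that repairs rounded solutions cheaply thus proves that feasible ones are plentiful, and the converse holds by Lemma 2.1.

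Our results concern this exponent. They do not improve the worst-case approximation ratios for the integer programs themselves; for covering, those are already tight to leading order [4].

Three questions remain. First, we have not closed the gap between $O(\log n\log\log n)$ and $(1-\epsilon)\ln n$. The extra factor arises from the term $\ln(1/\theta)$ in Lemma 3.3. Second, the fourth power in Theorem 5.5 is unlikely to be optimal, as the example in §4 forces only the first. Third, we have proved the rounding guarantee of Corollary 3.6 only for hitting systems. Extending it to all packing and covering programs would require a constructive form of Lemma 5.4.
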